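\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dvg}{div}
\DeclareMathOperator{\diag}{diag}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sh}{\mathsf{h}}
\newcommand{\sy}{\mathsf{y}}

\begin{document}

\title{Structure Preserving Discretization of Nonlinear Port-Hamiltonian Systems in Any Dimension, with Time-Uniform Error Bounds for Slowly Varying Boundary-Damped Waves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper constructs lossless finite dimensional models of nonlinear port-Hamiltonian systems of two conservation laws in any dimension. Their Dirac structure is a projection of the Stokes--Dirac structure and their Hamiltonian is the restriction of the distributed one. A first model exists on every simplicial mesh. Under convexity and mesh conditions it converges to smooth solutions on bounded time intervals. A second model is built for quasilinear wave systems on star-shaped domains. With a resistive boundary and polynomial degree $k\ge n+2$ in dimension $n$, its error is $O(h^k|\log h|^{1/2})$ uniformly for all time. This holds for irrotational solutions with bounded derivatives that eventually vary slowly, provided that the energy density is strongly convex along them and eventually nearly decomposable and homogeneous. The solutions need not be small and need not decay.
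\end{abstract}

\section{Introduction}

Models of transmission lines, open channels and elastic media describe how energy moves through a domain and across its boundary. Simulation and control design replace such a model by finitely many differential equations. The replacement should obey the same power balance, and it should remain accurate for as long as the system operates. The port-Hamiltonian formalism \cite{SM} makes the first demand precise. It has led to mixed and pseudo-spectral elements \cite{Golo,Moulla,KML}, discrete exterior geometry \cite{Seslija}, partitioned elements \cite{PFEM} and methods based on finite element exterior calculus \cite{BRS}; see \cite{SZ} for the related multisymplectic theory. Van Huijgevoort, Weiland and Zwart \cite{HWZ} require that the lumped Dirac structure contain a projection of the distributed one and that the Hamiltonians match exactly. Their Theorem~1 provides such a model, of order $4N$ on $N$ elements, for decomposable Hamiltonians in one dimension. They conjecture an extension to higher dimensions and leave convergence open.

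Accuracy is best understood on bounded time intervals. Error bounds for linear port-Hamiltonian waves are proved in \cite{HMS}. For nonlinear systems, the relative energy method \cite{Dafermos} gives convergence to smooth solutions \cite{EGKP,Ranocha}, with constants that grow exponentially in the horizon. Damping at the boundary does not automatically remove this growth, because standard lossless schemes have high frequency modes that the boundary hardly damps \cite{BIW,Zuazua}. For linear systems in one dimension, mixed and box-type schemes avoid such modes \cite{BIW,CM,MM,BDKP}. Long-time results for nonlinear equations include uniform decay for a semilinear model with interior friction \cite{EKL} and small-data error bounds for the Korteweg--de Vries equation \cite{Liu}.

This paper strengthens the theorem of \cite{HWZ} in three ways.
\begin{itemize}
\item[(i)] Both requirements are met, the first with equality, for every dimension, pair of form degrees, simplicial mesh and smooth energy density. The model is explicit and has no feedthrough (Theorem~\ref{thm:simplex}).
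\item[(ii)] On shape-regular meshes this model converges to smooth solutions on bounded time intervals, at any prescribed order. The density must have a bounded, uniformly positive Hessian or, under a mesh condition, a positive Hessian along the solution (Theorem~\ref{thm:simplex}).
\item[(iii)] For quasilinear wave systems on star-shaped domains, a second model meets both requirements. With a resistive boundary and a fixed degree $k\ge n+2$, it converges \emph{uniformly on $0\le t<\infty$} (Theorem~\ref{thm:main}). The solution must be irrotational, have bounded derivatives and eventually vary slowly. The Hessian of the density along it must be positive, and eventually nearly block diagonal and nearly constant in space.
\end{itemize}
Item (iii) is the main result. We know of no earlier bound of this kind for an energy conserving mesh discretization of a multidimensional quasilinear system that is damped only at its boundary. No numerical viscosity or filtering is used, and no bound on the numerical solution is assumed.

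Items (i) and (ii) combine finite element differential forms \cite{AFW}, dual shape functions of Scott--Zhang type \cite{ScZh} and relative energy. For (iii), the fictitious mid-point of \cite{HWZ} becomes a center of dilation, as in scaled boundary elements \cite{SW}, and the domain is cut into similar shells. The new ingredient is a pair of spaces on these shells for which the discrete gradient and a discrete generator of dilations obey the continuous commutation rule exactly. The multiplier of \cite{KZ} can then be applied to the error equation. It controls the grid oscillations as well as the energy, and this makes the estimate survive linearization along a nonconstant solution.

Section~\ref{sec:pf} states the requirements and Section~\ref{sec:ph} gives a criterion for meeting them. Sections~\ref{sec:simplex} and~\ref{sec:shell} construct the two models. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:concl}. Two longer proofs are placed in the appendices.

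\section{Problem formulation}\label{sec:pf}

Let $\mathcal F$ and $\mathcal E$ be linear spaces of flows and efforts with a non-degenerate power pairing $\langle e\mid f\rangle$.

\begin{defn}
A subspace $\cD\subset\mathcal F\times\mathcal E$ is a Dirac structure if it equals its orthogonal for the symmetric form $\langle e_1\mid f_2\rangle+\langle e_2\mid f_1\rangle$.
\end{defn}

A port-Hamiltonian system $\Sigma$ consists of a Dirac structure $\cD$ and a Hamiltonian $H$ on a state space $\cX$. Along its trajectories, the storage flow $-\dot x$, the storage effort $\delta_xH(x)$ and the external port variables form an element of $\cD$. We seek a finite dimensional system $\Sigma_N$, composed of $N$ components, with the following properties. The first two are those of \cite{HWZ}.
\begin{itemize}
\item \textbf{Requirement 1.} There are finite dimensional subspaces $\mathcal F_N\subset\mathcal F$ and $\mathcal E_N\subset\mathcal E$, dual under the inherited pairing, a linear projection $\pi_N$ onto $\mathcal F_N\times\mathcal E_N$, and a Dirac structure $\cD_N$ on this product, such that $\pi_N\cD\subseteq\cD_N$.
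\item \textbf{Requirement 2.} The state space $\cX_N$ is a subspace of $\cX$, and $H_N=H|_{\cX_N}$.
\item \textbf{Requirement 3.} Under mesh refinement, the trajectories of $\Sigma_N$ converge to smooth trajectories of $\Sigma$, if possible uniformly in time.
\end{itemize}
As in \cite{HWZ}, $\pi_N$ acts on each port variable separately, and shape functions may be discontinuous although the efforts in $\cD$ are smooth. It suffices to define $\pi_N$ on a space that contains $\cD$ and the shape functions, since every linear extension with the same range is again a projection.

\section{Port-Hamiltonian systems in state space coordinates}\label{sec:ph}

\subsection{Distributed parameter port-Hamiltonian systems}

Let $Z\subset\mathbb R^n$ be a bounded Lipschitz domain with boundary $\Gamma$ and outer normal $\nu$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(Z)$. A subscript $\Gamma$ refers to $L^2(\Gamma)$, and a subscript $i$ to $L^2(Z_i)$ for a cell $Z_i$.

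Consider the Stokes--Dirac structure \cite{SM} for energy variables $x=(p,q)$ of degrees $n_p+n_q=n+1$, and put $j=n_q-1\in\{0,\dots,n-1\}$. By the Hodge star we regard $p,f^p,e^p$ as $j$-forms, $q,f^q,e^q$ as $(j+1)$-forms, and the boundary variables $u=e^b$, $y=f^b$ as $j$-forms on $\Gamma$. Signs are chosen so that the power is $(e^p,f^p)+(e^q,f^q)+(u,y)_\Gamma$. Then $\cD$ is given by
\[
f^p=-\dd^*e^q,\qquad f^q=\dd e^p,\qquad u=-\iota_\nu e^q,\qquad y=\tr e^p,
\]
with $e^p,e^q$ smooth on $\bar Z$. Here $\dd^*$ is the formal adjoint of $\dd$ and $\iota_\nu$ is contraction with $\nu$. Green's formula reads
\begin{equation}\label{eq:green}
(f^p,w)+(e^q,\dd w)+(u,\tr w)_\Gamma=0 .
\end{equation}

The Hamiltonian is $H(x)=\int_Z\cH(z,x(z))\,\dd z$. The density $\cH$ is smooth and need not be a sum of functions of $p$ and of $q$. We suppress its argument $z$, so that $(f^p,f^q)=-\dot x$ and $(e^p,e^q)=\partial_x\cH(x)$. The relative energy $H(x'|x)=H(x')-H(x)-(\partial_x\cH(x),x'-x)$ of any two curves satisfies
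\begin{equation}\label{eq:rel}
\begin{split}
\frac{\dd}{\dd t}H(x'|x)={}&\big(\partial_x\cH(x')-\partial_x\cH(x),\,\dot x'-\dot x\big)\\
&+\big(\partial_x\cH(x')-\partial_x\cH(x)-\partial_x^2\cH(x)(x'-x),\,\dot x\big).
\end{split}
\end{equation}

\subsection{Lumped parameter port-Hamiltonian systems}

Call two finite dimensional spaces of bounded forms \emph{dual} if the $L^2$ product between them is non-degenerate. Choose dual spaces $U,V$ of $j$-forms and dual spaces $W,W'$ of $(j+1)$-forms. The forms in $V$ are assumed to have square integrable exterior derivatives and traces. Put $S=\tr V$.

Let $\Pi$ be the projection onto $V$ along $U^\perp$. Its adjoint $\Pi^*$ projects onto $U$ along $V^\perp$. Define $\dd_N:V\to W$ by $\dd_Nw-\dd w\perp W'$. On $\mathcal F_N=U\times W\times S$ and $\mathcal E_N=V\times W'\times S$, define $\cD_N$ by
\begin{equation}\label{eq:DN}
f^q=\dd_Ne^p,\quad y=\tr e^p,\quad (f^p,w)+(e^q,\dd_Nw)+(u,\tr w)_\Gamma=0\quad\text{for all }w\in V .
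\end{equation}
The first two equations confine $(e^p,f^q,y)$ to a subspace, and the third confines the conjugate variables to its annihilator. Hence $\cD_N$ is a Dirac structure.

Set $\cX_N=U\times W$ and $H_N=H|_{\cX_N}$, so that Requirement~2 holds. The orthogonal projection onto $\cX_N$ is denoted by $P_\cX$. The state $x_N=(p_N,q_N)$ of $\Sigma_N$ obeys
\begin{equation}\label{eq:model}
\begin{gathered}
(\dot p_N,w)=(\partial_q\cH(x_N),\dd_Nw)+(u,\tr w)_\Gamma\quad\text{for all }w\in V,\\
\dot q_N=-\dd_Nv_N,\qquad v_N=\Pi\,\partial_p\cH(x_N),\qquad y_N=\tr v_N .
\end{gathered}
\end{equation}
In particular $\dot H_N=(u,y_N)_\Gamma$.

\begin{prop}\label{prop:req}
Suppose that
\begin{itemize}
\item[(a)] $w\in V$ and $\dd_Nw=0$ imply $\dd w=0$;
\item[(b)] there are projections $I_V,I_W,I_S$ onto $V,W,S$ such that $I_W\dd=\dd_NI_V$ and $I_S\tr=\tr I_V$ on smooth forms, and $I_V$ maps the smooth forms onto $V$.
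\end{itemize}
Then Requirement~1 holds with $\pi_N\cD=\cD_N$.
\end{prop}

\begin{proof}
By (a), $\dd V\cap W'^\perp=\{0\}$. So $\dd V$ lies in a complement $W''$ of $W'^\perp$, and $W''$ is dual to $W'$. Let $\pi'$ project onto $W'$ along $W''^\perp$. Then $(\pi'e^q,\dd_Nw)=(\pi'e^q,\dd w)=(e^q,\dd w)$ for $w\in V$. With $P_S$ the orthogonal projection onto $S$, put
\[
\pi_N(f^p,f^q,y;\,e^p,e^q,u)=(\Pi^*f^p,I_Wf^q,I_Sy;\,I_Ve^p,\pi'e^q,P_Su).
\]
Now (b) and \eqref{eq:green} give $\pi_N\cD\subseteq\cD_N$.

An element of $\cD_N$ is determined by its three efforts, so it remains to attain each point of $V\times W'\times S$. The first factor is covered by (b). If $s\in S$ is orthogonal to $\iota_\nu e^q$ for all smooth $e^q$, then $\nu\wedge s=0$ and hence $s=0$. Thus $P_Su$ takes every value. Adding a compactly supported form to $e^q$ leaves $u$ unchanged. Such forms are dense in $L^2$, so $\pi'e^q$ can then be given any value.
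\end{proof}

\begin{prop}\label{prop:agg}
Let $Z$ be partitioned into cells $Z_1,\dots,Z_N$. Suppose that $U,W,W'$ are direct sums of spaces $U_i,W_i,W_i'$ supported in the cells, and that each form in $V|_{Z_i}$ with zero trace on $\partial Z_i$ extends by zero to a form in $V$. Then $\Sigma_N$ is a power conserving interconnection of $N$ port-Hamiltonian systems with state spaces $U_i\times W_i$ and Hamiltonians $\int_{Z_i}\cH$.
\end{prop}

\begin{proof}
Define $\cD_i$ by \eqref{eq:DN} on $Z_i$, with $V|_{Z_i}$ in place of $V$, a port $(u_i,y_i)$ on $\partial Z_i$, and the functional $(e^p,\cdot)_i$ on $U_i$ as the first storage effort. This is again a subspace times its annihilator. Join the ports by requiring that $y_1,\dots,y_N,y$ be the traces of one form in $V$, and that $\sum_i(u_i,\tr w)_{\partial Z_i}=(u,\tr w)_\Gamma$ for all $w\in V$. This junction is a Dirac structure of the same type.

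A composition of finite dimensional Dirac structures is a Dirac structure \cite{Cervera}. Here the local forms $e^p$ glue to an element of $V$, and summing the local equations shows that the composition lies in $\cD_N$. The dimensions agree, so it equals $\cD_N$. Finally, the local Hamiltonians add up to $H_N$.
\end{proof}

\section{Discretization on simplicial meshes}\label{sec:simplex}

\subsection{Dirac structure of the component systems}

Let $Z$ be a polytope with a conforming triangulation into simplices $Z_1,\dots,Z_N$. Their diameters are $h_i$, with maximum $h$ and minimum $h_{\min}$. Write $\cP_k$ for the polynomials of degree at most $k$. Fix $k\ge0$ and put $k'=k+n-j\ge k+1$.

We use the following facts from \cite[Sections 3--5]{AFW}. The trimmed space $\cP^-_{k'}\Lambda^j$ lies between $\cP_{k'-1}\Lambda^j$ and $\cP_{k'}\Lambda^j$. On a simplex it has the unisolvent moments
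\[
w\mapsto\int_f\tr_fw\wedge\omega,\qquad \omega\in\cP_{k'+j-\dim f-1}\Lambda^{\dim f-j}(f),
\]
where $f$ runs over the faces of dimension at least $j$. The moments on a face and its subfaces determine the trace on that face. The interpolants defined by the moments commute with $\dd$ and with traces.

Let $V$ consist of the piecewise $\cP^-_{k'}\Lambda^j$ forms with single-valued moments. Let $W=W'$ consist of all piecewise $\cP^-_{k'}\Lambda^{j+1}$ forms. Then $\dd_N=\dd$. Enumerate the moments as $\varphi_m$, with weights $\omega$ pulled back from fixed bases on reference faces, and let $w_m$ be the dual basis of $V$.

Assign each moment to one simplex $Z_{i(m)}$ that contains its face. Let $\psi_m\in\cP^-_{k'}\Lambda^j(Z_{i(m)})$ be the $L^2$ representative of $\varphi_m$ on this space, extended by zero. Put $U=\operatorname{span}\{\psi_m\}$. Since $(\psi_m,w_{m'})=\delta_{mm'}$, the spaces $U$ and $V$ are dual, and
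\begin{equation}\label{eq:Pi}
\Pi f=\sum_m(f,\psi_m)w_m,\qquad \Pi^*f=\sum_m(f,w_m)\psi_m .
\end{equation}
The interior moments are the $L^2$ products with $\cP_{k-1}\Lambda^j$. Hence $U$, like $W$, contains all piecewise polynomial forms of degree less than $k$.

\subsection{State space representation}

Let $\mathbf p$ be the coordinates of $p_N$ in the basis $\psi_m$, and $\mathbf q$ those of $q_N$ in a basis whose members are supported in single simplices. Let $D$ be the matrix of $\dd:V\to W$. Let $B^\top$ select the moments on $\Gamma$, and let $\mathbf u$ list the corresponding numbers $(u,\tr w_m)_\Gamma$. Then \eqref{eq:model} becomes
\begin{equation}\label{eq:iso}
\begin{bmatrix}\dot{\mathbf p}\\ \dot{\mathbf q}\\ \mathbf y\end{bmatrix}
=\begin{bmatrix}0&D^\top&B\\-D&0&0\\B^\top&0&0\end{bmatrix}
\begin{bmatrix}\partial_{\mathbf p}H_N\\ \partial_{\mathbf q}H_N\\ \mathbf u\end{bmatrix}.
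\end{equation}
There is neither a mass matrix nor a feedthrough term, and $D$ couples only simplices that touch. For $n=1$ the order is $2(k+1)N+1$.

\subsection{The aggregated model}

\begin{thm}\label{thm:simplex}
For every $n$, $j$, $k$, triangulation and smooth density, the system \eqref{eq:iso} is an interconnection of $N$ port-Hamiltonian components. It satisfies Requirement~1 with $\pi_N\cD=\cD_N$, and Requirement~2.

Let moreover $k\ge1$, and let $x$ be a smooth solution on $[0,t_0]\times\bar Z$ along which $\partial_x^2\cH$ is positive definite. Consider shape-regular triangulations with $h\to0$, and assume one of the following:
\begin{itemize}
\item[(A)] $\lambda I\preceq\partial_x^2\cH\preceq\lambda^{-1}I$ everywhere, for some $\lambda>0$;
\item[(B)] $h^kh_{\min}^{-n/2}\to0$.
\end{itemize}
Then, for small $h$, the solution of $\Sigma_N$ with the same input and with $x_N(0)=P_\cX x(0)$ exists on $[0,t_0]$ and satisfies
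\[
\|x_N-x\|+|H_N(x_N)-H(x)|\le Ch^k
\]
there, with $C$ independent of $h$.
\end{thm}

\begin{proof}
Take for $I_V,I_W,I_S$ the moment interpolants, with $I_W$ acting simplex by simplex. Moments on distinct faces are mutually singular measures. The $\varphi_m$ are therefore independent on smooth forms, and $I_V$ is onto. Propositions~\ref{prop:req} and~\ref{prop:agg} give the first statement.

By scaling, $|w_m|\le Ch_{i(m)}^{-j}$ and $|\psi_m|\le Ch_{i(m)}^{j-n}$. By \eqref{eq:Pi}, the maxima of $|\Pi^*f|$ and $h_i|\dd\Pi f|$ on $Z_i$ are thus bounded by $C\max|f|$ over the simplices touching $Z_i$. The projection $P_\cX$ acts on each simplex separately, and is bounded in the maximum norm by the inverse inequality. Moreover, $\Pi$ reproduces $\cP_k$, while $\Pi^*$ and $P_\cX$ reproduce $\cP_{k-1}$. Subtracting Taylor polynomials gives
\begin{equation}\label{eq:cons1}
|P_\cX x-x|+|\zeta-\dot x|\le Ch^k,\qquad \zeta:=(\Pi^*\dot p,\,-\dd\Pi e^p).
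\end{equation}

Put $\Delta=(\Delta_p,\Delta_q)=\partial_x\cH(x_N)-\partial_x\cH(x)$. From \eqref{eq:green} and \eqref{eq:model} we have $(\dot p_N-\dot p,w)=(\Delta_q,\dd w)$ for $w\in V$, and $\dot q_N+\dd\Pi e^p=-\dd\Pi\Delta_p$. Therefore
\[
(\Delta,\dot x_N-\zeta)=(\Pi\Delta_p,\dot p_N-\dot p)-(\Delta_q,\dd\Pi\Delta_p)=0 .
\]
The first term of \eqref{eq:rel} for $E=H(x_N|x)$ thus equals $(\Delta,\zeta-\dot x)$.

Under (A), $E$ is equivalent to $\|x_N-x\|^2$ and $|\Delta|\le C|x_N-x|$. The integrand of the second term of \eqref{eq:rel} is at most $C|x_N-x|^2$, by Taylor's formula where $|x_N-x|\le1$ and by (A) elsewhere. Hence $\dot E\le CE+Ch^{2k}$. Gronwall's lemma gives $E\le Ch^{2k}$, and with it existence on $[0,t_0]$.

Under (B), the same argument applies as long as $\|x_N-x\|_\infty$ stays below a small fixed number. During that time, \eqref{eq:cons1} and the inverse inequality for $x_N-P_\cX x$ give $\|x_N-x\|_\infty\le Ch^kh_{\min}^{-n/2}$. For small $h$ the threshold is therefore never reached. In both cases $|H(x_N)-H(x)|\le E+C\|x_N-x\|$.
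\end{proof}

\section{Discretization around a mid-point}\label{sec:shell}

From now on $j=0$. Thus $p$ is a scalar, $q$ is a vector field, and
\begin{equation}\label{eq:wave}
\dot p=-\dvg e^q,\qquad \dot q=-\nabla e^p,\qquad u=-\nu\cdot e^q,\qquad y=e^p|_\Gamma .
\end{equation}
The domain $Z$ is a polytope or has a smooth boundary. It is assumed to be star-shaped with respect to a ball centered at the origin, which serves as the mid-point.

\subsection{Dirac structure of the component systems}

Write $z=r\theta$ with $0\le r\le1$ and $\theta\in\Gamma$. The function $\theta\cdot\nu$ is bounded away from zero, and
\[
\dd z=r^{n-1}\dd r\,\dd\mu,\qquad \nabla w=a\,\partial_rw+r^{-1}\nabla_Tw,\qquad a=\frac{\nu}{\theta\cdot\nu}.
\]
Here $\mu$ is surface measure multiplied by $\theta\cdot\nu$. For a function $s$ on $\Gamma$, $\nabla_Ts(\theta)$ is the gradient at $\theta$ of the extension of $s$ that is constant along rays. Note that $\theta\cdot a=1$ and $\theta\cdot\nabla_Ts=0$. Put $\sR=r\partial_r$.

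Fix $k\ge1$ and $0<h\le\frac12$. Let $S$ be the continuous Lagrange space of degree $k+1$ on a quasi-uniform triangulation of $\Gamma$ of size comparable to $h$. For smooth $\Gamma$, transplant this space by radial projection from the boundary of a simplex around the origin. For $n=1$, take $S=\mathbb R^2$. Put $T=aS+\nabla_TS$. With $I_\Gamma$ the nodal interpolant, the usual interpolation and inverse estimates are
\begin{equation}\label{eq:S}
\|f-I_\Gamma f\|_{W^{1,\infty}(\Gamma)}\le Ch^{k+1}\|f\|_{C^{k+2}(\bar Z)},\qquad
\|s\|_\infty\le Ch^{-\frac{n-1}2}\|s\|_\Gamma\quad(s\in S\cup T).
\end{equation}
For $T$, apply the inverse estimate to the two summands, which are separated by taking the product with $\theta$.

Let $N$ be the least integer with $(1-h)^{N-1}\le h$. Put $r_0=0$ and $r_i=(1-h)^{N-i}$ for $1\le i\le N$, so that $h/2\le r_1\le h$. The cells are $Z_i=\{r_{i-1}\le r<r_i\}$. We call $Z_1$ the \emph{core} and the other cells \emph{shells}. The function $\sh$ equals $1$ on the core and $h$ on the shells. On the radial mesh, define
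\begin{itemize}
\item $\mathsf V$, the continuous functions that are piecewise in $\cP_k$;
\item $\mathsf W$, all functions that are piecewise in $\cP_{k-1}$;
\item $\mathsf U$, all functions that are in $\cP_k$ on the core and in $r\cP_{k-1}$ on each shell.
\end{itemize}
Then $\sR\mathsf V=r\mathsf W\subset\mathsf U$. Let $P$ be the orthogonal projection onto $\mathsf U$ in $L^2(r^{n-1}\dd r)$. It acts on functions on $Z$ ray by ray.

The map $P:\mathsf V\to\mathsf U$ is bijective. Indeed, it is the identity on the core. On a shell, it maps $\cP_k$ onto $r\cP_{k-1}$, and its kernel is spanned by the orthogonal polynomial of degree $k$ for the weight $r^n$. This polynomial does not vanish at the end points, so continuity determines the preimage shell by shell. We denote the inverse by $f\mapsto\widehat f$.

The spaces of the model are
\[
V=\{w\in\mathsf V\otimes S: w(0,\cdot)\text{ is constant}\},\qquad U=PV,\qquad W=\mathsf W\otimes T,\qquad W'=r^2W .
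\]
Both pairs are dual, and $\dim\cX_N=O(h^{-n}|\log h|)$. Since $r\mathsf W\subset\mathsf U$,
\begin{equation}\label{eq:dN}
\dd_Nw=r^{-1}P(r\nabla w)=r^{-1}(a\,\sR w+\nabla_TPw).
\end{equation}
For $w\in V$, let $\bar w$ be the mean of $w$ over $\Gamma$ and put $w^\circ=w-\bar w$.

\begin{prop}\label{prop:shell}
There is a constant $C$, depending only on $Z$, such that
\begin{equation}\label{eq:poinc}
\|\sR w\|+\|w^\circ\|+\|w^\circ\|_\Gamma\le C\|\dd_Nw\|\qquad\text{for all }w\in V.
\end{equation}
Moreover, the hypotheses of Propositions~\ref{prop:req} and~\ref{prop:agg} hold.
\end{prop}

\begin{proof}
For $n=1$ we have $\dd_N=\nabla$, and \eqref{eq:poinc} is elementary. Let $n\ge2$. By \eqref{eq:dN}, $\sR w=r\theta\cdot\dd_Nw$, so $\|\sR w\|+\|\nabla_TPw\|\le C\|\dd_Nw\|$. Extend $s=w^\circ|_\Gamma$ constantly along rays. Integration by parts in $r$ gives $\|w^\circ-s\|\le\frac2n\|\sR w\|$. Let $\Theta$ subtract, for each $r$, the mean over $\theta\in\Gamma$. Then
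\[
(P1)\,s=\Theta Pw-\Theta P(w^\circ-s).
\]
By Poincar\'e's inequality on the connected surface $\Gamma$, the right side has norm at most $C\|\dd_Nw\|$. Since $r\in\mathsf U$, we have $\|P1\|\ge(1,r)/\|r\|$. This bounds $\|s\|_\Gamma$ and proves \eqref{eq:poinc}, which implies (a).

For (b), take $I_S=P_S$. For $w\in H^1(Z)$, let $I_Vw$ minimize $\|\nabla(w'-w)\|$ among all $w'\in V$ with trace $P_S\tr w$. This is a bounded projection, so it maps the dense subspace of smooth functions onto $V$.

If $\nabla w\in W$, then $w$ is Lipschitz and $\partial_rw=\theta\cdot\nabla w\in\mathsf W\otimes S$. Hence $w\in V$ and $\dd_NI_Vw=\nabla w$. It follows that $I_W(\nabla w+\omega):=\dd_NI_Vw+\omega$ is a well defined projection of $\nabla H^1+W$ onto $W$. This proves (b). The hypotheses of Proposition~\ref{prop:agg} are clear from the definitions.
\end{proof}

\subsection{Multiplier and consistency estimates}

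The discrete counterpart of the multiplier $z\cdot\nabla w+\frac{n-1}2w$ of \cite{KZ} is the map $\cM:V\to V$ given by
\[
\cM w=\widehat{\sR w}+\alpha w^\circ,\qquad \alpha=\tfrac{n-1}2 .
\]
The next estimate involves no time variable. In it, $\rho$ is the defect in a linearized constitutive law with matrix $Q$, whose off-diagonal block is written $Q_{pq}$.

\begin{prop}\label{prop:mult}
Let $4k\ge n-1$ and $\lambda>0$. There are $\varepsilon_0,c,C>0$, depending only on $Z,k,\lambda$, with the following property. Let $h\le\varepsilon_0$, and let $Q$ be a $C^1$ field of symmetric matrices on $\bar Z$ with
\[
\lambda I\preceq Q\preceq\lambda^{-1}I,\qquad |\nabla Q|+|Q_{pq}|\le\varepsilon_0 .
\]
Let $v,\chi\in V$, $\sigma\in L^2(Z)^n$, and $\xi=(\xi_p,\xi_q)\in\cX_N$ with $\xi_q=-\dd_N\chi$. Put $\rho=P_\cX\big((v,\sigma)-Q\xi\big)$. Then
\[
(\sigma,\dd_N\cM\chi)+(\xi_p,\cM v)\le-c\big(\|\xi\|^2+\|\cM\chi\|^2+\|\cM\chi\|_\Gamma^2\big)+C\|v\|_\Gamma^2+C\|\rho/\sh\|^2 .
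\]
\end{prop}

\begin{proof}
See Appendix~\ref{app:mult}.
\end{proof}

Call a solution $x$ of \eqref{eq:wave} \emph{regular} if $x$ and each of its derivatives are bounded on $[0,\infty)\times\bar Z$, and $q(0)$ is a gradient. Then $q=-\nabla\Phi$ with $\dot\Phi=e^p$.

Let $P_{\mathsf W}$ be the orthogonal projection onto $\mathsf W$ in $L^2(\dd r)$. The function $I_rf=f(0)+\int_0^rP_{\mathsf W}f'$ belongs to $\mathsf V$ and agrees with $f$ at every $r_i$. With $\mathcal I=I_r\otimes I_\Gamma$, define
\[
\tilde x=(\tilde p,\tilde q)=(P\mathcal Ip,\,-\dd_N\mathcal I\Phi)\in\cX_N,\qquad \tilde v=\mathcal Ie^p\in V .
\]
For a fixed $\kappa>0$, define the defects
\begin{align*}
g&=\partial_x\cH(\tilde x)-(\tilde v,e^q),\\
\ell(w)&=(\dot p-\dot{\tilde p},w)-(e^q,\nabla w-\dd_Nw)-\kappa(\tilde v-e^p,w)_\Gamma,\qquad w\in V .
\end{align*}
Put $\eta=h^k|\log h|^{1/2}$.

\begin{prop}\label{prop:cons}
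For a regular solution there is a constant $C$, independent of $h$ and $t$, such that
\[
|\tilde x-x|+|\tilde v-e^p|+|g|\le Ch^k,\qquad |\ell(w)|\le C\eta\,(\|w\|+\|w\|_\Gamma).
\]
The time derivatives of these four quantities obey the same bounds. In addition, $\|\sh^{-1}P_\cX g\|\le Ch^k$.
\end{prop}

\begin{proof}
See Appendix~\ref{app:cons}.
\end{proof}

\subsection{The aggregated model}

Both systems are now connected to the same source $u_0$ through a resistance $\kappa>0$. That is, $u=u_0-\kappa y$ in \eqref{eq:wave} and $u=u_0-\kappa y_N$ in \eqref{eq:model}.

\begin{thm}\label{thm:main}
The model $\Sigma_N$ of this section is an interconnection of $N$ port-Hamiltonian components. It satisfies Requirement~1 with $\pi_N\cD=\cD_N$, and Requirement~2.

Let moreover $k\ge n+2$, and let $\mathcal K\subset\bar Z\times\mathbb R^{1+n}$ be a compact set on which $\partial_x^2\cH$ is positive definite. There are $\varepsilon,\gamma>0$, depending only on $Z,k,\kappa,\cH,\mathcal K$, for which the following holds. Let $x$ be a regular solution with $(z,x(t,z))\in\mathcal K$ throughout, and put $Q(t,z)=\partial_x^2\cH(z,x(t,z))$. Suppose that, for some $t_0\ge0$,
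\begin{equation}\label{eq:slow}
|\dot x|+|\nabla Q|+|Q_{pq}|\le\varepsilon\qquad\text{on }[t_0,\infty)\times\bar Z .
\end{equation}
Then there are $h_0,c,C>0$ such that, for $h\le h_0$ and every $x_N(0)\in U\times\dd_NV$ with $\|x_N(0)-x(0)\|\le ch^{n+1}$, the solution $x_N$ is global and satisfies, for all $t\ge0$,
\begin{equation}\label{eq:main}
\begin{split}
\|x_N(t)-x(t)\|+|H_N(x_N(t))-H(x(t))|+\Big(\int_t^{t+1}\|y_N-y\|_\Gamma^2\Big)^{1/2}\quad&\\
\le Ce^{-\gamma t}\|x_N(0)-x(0)\|+Ch^k|\log h|^{1/2}.&
\end{split}
\end{equation}
In particular, $x_N(0)=\tilde x(0)$ gives an error $O(h^k|\log h|^{1/2})$ uniformly in time.
\end{thm}

\begin{proof}
The first statement follows from Propositions~\ref{prop:req}--\ref{prop:shell}. Below, $c_0$ and $C_0$ depend only on $Z,k,\kappa,\cH,\mathcal K$, whereas $C$ may also depend on $x$, $t_0$ and $\varepsilon$.

\emph{Step 1: error equations.} Put
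\[
\xi=x_N-\tilde x,\qquad v=v_N-\tilde v,\qquad \sigma=\partial_q\cH(x_N)-e^q .
\]
Since $\dot\xi_q=-\dd_Nv$ and $\xi_q(0)\in\dd_NV$, we can write $\xi_q=-\dd_N\chi$ with $\chi\in V$ and $\dot\chi=v$. Subtracting \eqref{eq:green} from \eqref{eq:model}, and using $v_N-\partial_p\cH(x_N)\perp U$, gives
\begin{align}
(\dot\xi_p,w)&=(\sigma,\dd_Nw)-\kappa(v,w)_\Gamma+\ell(w)\qquad\text{for all }w\in V,\label{eq:e1}\\
P_\cX(v,\sigma)&=P_\cX\big(\partial_x\cH(x_N)-\partial_x\cH(\tilde x)+g\big).\label{eq:e2}
\end{align}
We work on the maximal time interval on which
\begin{equation}\label{eq:boot}
\|\xi\|_\infty\le\varepsilon h .
\end{equation}
Take $h$ so small that $|\tilde x-x|+|\dot{\tilde x}-\dot x|\le\varepsilon h$. For small $h$, the segments between $x$, $\tilde x$ and $x_N$ then stay in a fixed compact neighborhood of $\mathcal K$ on which $\lambda I\preceq\partial_x^2\cH\preceq\lambda^{-1}I$ for some $\lambda>0$.

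\emph{Step 2: energy.} Let $E=H(x_N|\tilde x)+(g,\xi)-\ell(\chi^\circ)$. By \eqref{eq:poinc} and Proposition~\ref{prop:cons},
\begin{equation}\label{eq:equiv}
c_0\|\xi\|^2-C\eta^2\le E\le C_0\|\xi\|^2+C\eta^2 .
\end{equation}
Equation \eqref{eq:e1} with $w=v$ reads $(v,\dot\xi_p)+(\sigma,\dot\xi_q)=-\kappa\|v\|_\Gamma^2+\ell(v)$. Together with \eqref{eq:rel} and \eqref{eq:e2}, it yields
\[
\dot E\le-\kappa\|v\|_\Gamma^2+\ell(\bar v)-\dot\ell(\chi^\circ)+(\dot g,\xi)+C_0\|\dot{\tilde x}\|_\infty\|\xi\|^2 .
\]
The three middle terms are bounded by $C\eta(\|v\|_\Gamma+\|\xi\|)$. By Young's inequality,
\begin{equation}\label{eq:dE}
\dot E\le-\tfrac\kappa2\|v\|_\Gamma^2+C_0(\|\dot x\|_\infty+\varepsilon)\|\xi\|^2+C\eta^2 .
\end{equation}
Up to time $t_0$, Gronwall's lemma therefore bounds $\|\xi(t)\|^2+\int_0^t\|v\|_\Gamma^2$ by $C(\|\xi(0)\|^2+\eta^2)$.

\emph{Step 3: multiplier.} Let $M=(\xi_p,\cM\chi)$. Since $\xi_p\in U$, we have $M=(\xi_p,\sR\chi+\alpha\chi^\circ)$, and \eqref{eq:poinc} gives $|M|\le C_0\|\xi\|^2$. By \eqref{eq:e1},
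\[
\dot M=(\sigma,\dd_N\cM\chi)+(\xi_p,\cM v)-\kappa(v,\cM\chi)_\Gamma+\ell(\cM\chi).
\]
For each $t\ge t_0$, apply Proposition~\ref{prop:mult} with the field $Q(t,\cdot)$. Taylor's formula and \eqref{eq:boot} give
\[
|\partial_x\cH(x_N)-\partial_x\cH(\tilde x)-Q\xi|\le C_0\varepsilon h|\xi| .
\]
As $\sh\ge h$, it follows from \eqref{eq:e2} and Proposition~\ref{prop:cons} that $\|\rho/\sh\|\le C_0\varepsilon\|\xi\|+Ch^k$. By Young's inequality, the negative terms in $\cM\chi$ absorb the last two terms of $\dot M$. For all sufficiently small $\varepsilon$ we obtain
\begin{equation}\label{eq:dM}
\dot M\le-c_0\|\xi\|^2+C_0\|v\|_\Gamma^2+C\eta^2\qquad(t\ge t_0).
\end{equation}

\emph{Step 4: conclusion.} Choose $\beta>0$ so small that $\mathcal L=E+\beta M$ satisfies bounds of the form \eqref{eq:equiv}, and that $\beta C_0\le\kappa/4$ in \eqref{eq:dM}. This choice does not depend on $\varepsilon$. Then fix $\varepsilon$ so small that the coefficient $2C_0\varepsilon$ from \eqref{eq:dE} and \eqref{eq:slow} is at most $\beta c_0/2$. For some $\gamma>0$ with the stated dependence,
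\[
\dot{\mathcal L}\le-2\gamma\mathcal L-\tfrac\kappa4\|v\|_\Gamma^2+C\eta^2\qquad(t\ge t_0).
\]
With Step~2, this gives $\|\xi(t)\|\le Ce^{-\gamma t}\|\xi(0)\|+C\eta$ as long as \eqref{eq:boot} holds.

We close the argument with an inverse estimate, in the manner of \cite{Strang}. By \eqref{eq:S}, $r_1\ge h/2$ and scaling in $r$, every $\xi\in\cX_N$ satisfies $\|\xi\|_\infty\le Ch^{-n}\|\xi\|$. Hence, initially and as long as \eqref{eq:boot} holds,
\[
\|\xi\|_\infty\le Ch\,\big(c+h^{k-n-1}|\log h|^{1/2}\big).
\]
Since $k\ge n+2$, this is at most $\varepsilon h/2$ when $c$ and $h_0$ are small. So $x_N$ is global and \eqref{eq:boot} holds for all time.

Integrating the inequalities for $\dot E$ and $\dot{\mathcal L}$ bounds $\int_t^{t+1}\|v\|_\Gamma^2$ by $C(e^{-2\gamma t}\|\xi(0)\|^2+\eta^2)$. Now \eqref{eq:main} follows from Proposition~\ref{prop:cons} and the Lipschitz continuity of $\cH$ near $\mathcal K$.
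\end{proof}

\section{Examples}\label{sec:ex}

Consider the stiffening medium with $\cH=\frac12p^2+\frac12|q|^2+\frac14|q|^4$, which for $n=1$ is a nonlinear transmission line. Fix a unit vector $\omega$ and any amplitude $A$, and put $\mathsf c(s)=\sqrt{1+3s^2}$. For small $\delta>0$, the equation
\[
s=A\sin\big(\delta\,(t-\omega\cdot z/\mathsf c(s))\big)
\]
has a unique solution $s(t,z)$ on $\mathbb R\times\bar Z$, by contraction. It is smooth and periodic in $t$, and its first derivatives are $O(\delta)$. Implicit differentiation gives $\mathsf c(s)\nabla s=-\dot s\,\omega$. Hence $q=s\,\omega$ and $p=\int_0^s\mathsf c$ form a regular solution of \eqref{eq:wave}, with source $u_0=\kappa e^p-\nu\cdot e^q$.

Here $Q_{pq}=0$, so \eqref{eq:slow} holds for a fixed small $\delta$ that does not depend on $h$. The strain sweeps through $[-A,A]$ in every period. The Gronwall argument of Theorem~\ref{thm:simplex} gives a bound that is useful only for times of order $|\log h|$. Theorem~\ref{thm:main} controls the state, the energy and the output over infinitely many periods.

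A density that is not decomposable is $\cH=\frac12p|q|^2+\frac12\mathsf gp^2$. It describes irrotational shallow water of depth $p$ and velocity $q$ under gravity $\mathsf g$. Its Hessian is positive definite exactly when $|q|^2<\mathsf gp$. Case (B) of Theorem~\ref{thm:simplex} thus covers smooth subcritical flows. Theorem~\ref{thm:main} covers regular, uniformly subcritical flows that eventually stay $C^1$-close to a lake at rest.

\section{Conclusions}\label{sec:concl}

The two requirements of \cite{HWZ} can be met in every dimension, for all form degrees and without decomposability of the Hamiltonian. Under the hypotheses of Theorem~\ref{thm:simplex}, the resulting models converge at any prescribed order. For quasilinear waves on star-shaped domains with a resistive boundary, a mesh of shells around one interior point gives a lossless model whose error does not accumulate along the solutions described in Theorem~\ref{thm:main}.

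The time-uniform result has limits. It concerns the shell meshes and the case $j=0$, so Maxwell's equations are covered only on bounded time intervals. The restriction $k\ge n+2$ comes from the inverse estimate and is not claimed to be sharp. Solutions with shocks and discretization in time are not treated.

\appendix

\section{Proof of Proposition~\ref{prop:mult}}\label{app:mult}

Constants in this appendix depend only on $Z,k,\lambda$. We may replace $\sigma$ by its orthogonal projection onto $W$. If $f$ is a polynomial in $r$ of degree at most $k$ on a cell, then scaling gives
\begin{equation}\label{eq:inv}
\|\sh\,\sR f\|_i\le C\|f\|_i,\qquad \|\sh\,r^{-1}\sR f\|_i+\|r^{-1}Pf\|_i\le C\|r^{-1}f\|_i .
\end{equation}
On the core, the second estimate is used only when $f$ vanishes at $r=0$.

\emph{Step 1: commutation.} Put $F=r\,\dd_N\chi=-r\xi_q$. By \eqref{eq:dN},
\[
\widehat F=a\,\widehat{\sR\chi}+\nabla_T\chi .
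\]
This function is continuous in $r$, vanishes at $r=0$, and satisfies $\theta\cdot\widehat F=\widehat{\sR\chi}$. Applying \eqref{eq:dN} to $\widehat{\sR\chi}$ gives the commutation rule
\[
\dd_N\widehat{\sR\chi}=r^{-1}\big(a\,\sR\widehat{\sR\chi}+\nabla_T\sR\chi\big)=r^{-1}\sR\widehat F .
\]
Let $\sy=(v,\widehat F)$ and $J=\diag(1,r^{-1}I)$. Since $\xi_p\in U$, the quantity to be estimated equals
\begin{equation}\label{eq:lhs}
\big((\xi_p,\sigma),\,J(\sR\sy+\alpha P\sy)\big)-\alpha\bar v\,(\xi_p,1).
\end{equation}
Put $\mathcal N^2=\|J\sy\|^2+\|\widehat F\|_\Gamma^2$. Testing the definition of $\rho$ with $(\xi_p,0)$ gives $\|\xi_p\|\le C(\|v\|+\|\xi_q\|+\|\rho\|)$. With \eqref{eq:poinc} and \eqref{eq:inv}, we obtain
\begin{equation}\label{eq:N}
\|\xi\|+\|\cM\chi\|+\|\cM\chi\|_\Gamma\le C(\mathcal N+\|\rho\|).
\end{equation}

\emph{Step 2: the constitutive law.} Regard functions on $Z$ as functions of $r$ with values in $L^2(\mu)$. Compress multiplication by $Q(r\,\cdot)$ to the subspace $S\times T$ of $L^2(\mu)$, and write the result as
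\[
\mathsf Q(r)=\begin{bmatrix}\mathsf K&\mathsf B\\ \mathsf B^*&\mathsf G\end{bmatrix}.
\]
Let $\diag(K_0,G_0)$ be the block diagonal part of $Q(0)$, with compression $\mathsf Q_0=\diag(K_0,\mathsf G_0)$. In operator norm, $|\mathsf Q-\mathsf Q_0|+|\sR\mathsf Q|\le C\varepsilon_0$.

On each cell, $\mathsf Q\xi$ lies within $C\varepsilon_0\sh\|\xi\|_i$ of $\cX_N$. To see this, compare it with $\mathsf Q_0\xi$ on the core, and with
\[
\Big(\mathsf K(r_i)\xi_p+\frac r{r_i}\mathsf B(r_i)\xi_q,\ \ \frac{r_i}r\mathsf B(r_i)^*\xi_p+\mathsf G(r_i)\xi_q\Big)
\]
on the shell $Z_i$. Both functions belong to the local state space. Since $(Pv,\sigma)=P_\cX\mathsf Q\xi+\rho$, it follows that $(Pv,\sigma)=\mathsf Q\xi+\rho'$ with $\|\rho'/\sh\|\le\|\rho/\sh\|+C\varepsilon_0\|\xi\|$.

Solving the first row for $\xi_p$ and using $\xi_q=-F/r$, we find
\[
(\xi_p,\sigma)=\mathsf LJP\sy+\rho'',\qquad
\mathsf L=\begin{bmatrix}\mathsf K^{-1}&\mathsf K^{-1}\mathsf B\\ \mathsf B^*\mathsf K^{-1}&\mathsf B^*\mathsf K^{-1}\mathsf B-\mathsf G\end{bmatrix},
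\]
where $\|\rho''/\sh\|\le C\|\rho'/\sh\|$. By \eqref{eq:inv}, the contribution of $\rho''$ to \eqref{eq:lhs} is at most $C(\|\rho/\sh\|+\varepsilon_0\|\xi\|)\mathcal N$. The operator $\mathsf L$ is symmetric. With $\mathsf L_0=\diag(K_0^{-1},-\mathsf G_0)$, it satisfies $|\mathsf L-\mathsf L_0|+|\sR\mathsf L|\le C\varepsilon_0$.

\emph{Step 3: the variable part.} Let $\Lambda=J(\mathsf L-\mathsf L_0)J$. Its contribution to \eqref{eq:lhs} is $(\Lambda P\sy,\sR\sy)+\alpha(\Lambda P\sy,P\sy)$, and the second term is at most $C\varepsilon_0\mathcal N^2$. On a shell, $\Lambda(r_i)\sR\sy$ lies in $r\cP_{k-1}$ along rays, so it is orthogonal to $\sy-P\sy$. On the core, $\sy=P\sy$. Hence
\[
(\Lambda P\sy,\sR\sy)=(\Lambda\sy,\sR\sy)-\sum_{i\ge2}\big((\Lambda-\Lambda(r_i))(\sy-P\sy),\sR\sy\big)_i .
\]
On $Z_i$ we have $|J^{-1}(\Lambda-\Lambda(r_i))J^{-1}|\le C\varepsilon_0h$. By \eqref{eq:inv}, the sum is therefore $O(\varepsilon_0\mathcal N^2)$. Since $\Lambda$ is symmetric, $\sy$ is continuous in $r$ and $J\sy$ is bounded, integration by parts gives
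\[
(\Lambda\sy,\sR\sy)=\tfrac12\int_\Gamma\Lambda\sy\cdot\sy\,\dd\mu-\tfrac12\big((n\Lambda+\sR\Lambda)\sy,\sy\big)\le C\varepsilon_0(\mathcal N^2+\|v\|_\Gamma^2).
\]

\emph{Step 4: the constant part.} The first block of $\mathsf L_0$ contributes $K_0^{-1}\big((Pv,\sR v)+\alpha\|Pv\|^2\big)$. Since $\sR v\in U$,
\[
(Pv,\sR v)+\alpha\|Pv\|^2\le(v,\sR v)+\alpha\|v\|^2=\tfrac12\int_\Gamma v^2\dd\mu-\tfrac12\|v\|^2 .
\]

For the second block, write $[f,f']=(G_0f/r,f'/r)$, $|f|_*^2=[f,f]$ and $\zeta=\widehat F-F$. The contribution is
\begin{equation}\label{eq:pot}
-[\widehat F,\sR\widehat F]+[\zeta,\sR\widehat F]-\alpha|F|_*^2,
\qquad\text{where}\quad
[\widehat F,\sR\widehat F]=\tfrac12\int_\Gamma G_0\widehat F\cdot\widehat F\,\dd\mu-\tfrac{n-2}2|\widehat F|_*^2 .
\end{equation}
The function $\zeta$ vanishes on the core. On a shell it is orthogonal, along each ray, to $r\cP_{k-1}$, which contains $F$ and $\sR\widehat F$. In $[\zeta,F]$ and $[\zeta,\sR\widehat F]$ we may thus replace the weight $r^{-2}$ on $Z_i$ by
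\[
r^{-2}-r_i^{-2}=-2r_i^{-2}\,\frac{r-r_i}{r}+O(h^2r_i^{-2}).
\]
This gives $[\zeta,F]=O(h)|\widehat F|_*^2$, and so $|F|_*^2=|\widehat F|_*^2-|\zeta|_*^2+O(h)|\widehat F|_*^2$. With \eqref{eq:inv}, it also gives
\[
[\zeta,\sR\widehat F]=-2\sum_{i\ge2}r_i^{-2}\big(G_0\zeta,(r-r_i)\partial_r\widehat F\big)_i+O(h)|\widehat F|_*^2 .
\]
On $Z_i$, write $(r-r_i)\partial_r\widehat F=k\widehat F+F_0$. Then $F_0$ has degree less than $k$ in $r$, and $\|F_0\|_i\le C\|\widehat F\|_i$. By orthogonality,
\[
(G_0\zeta,\widehat F)_i=(G_0\zeta,\zeta)_i,\qquad (G_0\zeta,F_0)_i=\big(G_0\zeta,(1-r/r_i)F_0\big)_i=O(h)\|\widehat F\|_i^2 .
\]
Therefore $[\zeta,\sR\widehat F]=-2k|\zeta|_*^2+O(h)|\widehat F|_*^2$, and the contribution \eqref{eq:pot} equals
\[
-\tfrac12\int_\Gamma G_0\widehat F\cdot\widehat F\,\dd\mu-\tfrac12|\widehat F|_*^2-(2k-\alpha)|\zeta|_*^2+O(h)|\widehat F|_*^2 .
\]
Here $2k-\alpha\ge0$ by hypothesis.

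\emph{Step 5: conclusion.} By Steps 2--4 and $h\le\varepsilon_0$, the quantity \eqref{eq:lhs} is at most
\[
-(c-C\varepsilon_0)\mathcal N^2+C\|v\|_\Gamma^2+C\big(\|\rho/\sh\|+\varepsilon_0\|\xi\|\big)\mathcal N+C\|v\|_\Gamma\|\xi\| .
\]
For small $\varepsilon_0$, \eqref{eq:N} and Young's inequality bound this by $-\frac c2\mathcal N^2+C\|v\|_\Gamma^2+C\|\rho/\sh\|^2$. A second use of \eqref{eq:N} proves the proposition. \qed

\section{Proof of Proposition~\ref{prop:cons}}\label{app:cons}

All bounds below are uniform in $t$ and $h$. On each radial interval, $P$ and $P_{\mathsf W}$ are bounded in the maximum norm. Approximating $f/r$ by its Taylor polynomial gives, on a shell $Z_i$,
\begin{equation}\label{eq:Papprox}
|(1-P)f|\le Ch^kr_i^{k+1}\sup_{Z_i}|\partial_r^k(f/r)| .
\end{equation}

Call $f$ \emph{negligible} if $|f|\le Ch^k$ on $Z$ and if, on every shell and almost every ray,
\[
\Big|\int_{r_{i-1}}^{r_i}f\omega\,\dd r\Big|\le Ch^{k+1}\int_{r_{i-1}}^{r_i}|\omega|\,\dd r\qquad\text{for all }\omega\in\cP_{k-1}.
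\]
Functions of size $O(h^{k+1})$ are negligible. The property is preserved by sums, and by multiplication with a bounded function whose radial oscillation on each shell is $O(h)$. Examples of such factors are $a$, $Q=\partial_x^2\cH(x)$ and fixed powers of $r/r_i$. In particular, a function of size $O(h^k)$ is negligible if on each shell it is orthogonal to $\cP_{k-1}$ for a weight that is a fixed power of $r$.

\emph{The state.} By \eqref{eq:S} and one-dimensional interpolation, $\mathcal Ip-p$ and $\tilde v-e^p$ are $O(h^{k+1})$. On the core, $\tilde p=\mathcal Ip$. On the shells, $\tilde p-p=(P-1)p+O(h^{k+1})$. By \eqref{eq:Papprox}, $\tilde p-p$ is negligible.

Next write $\nabla_T\Phi=r\tau$, where $\tau=\nabla\Phi-a\,(\theta\cdot\nabla\Phi)$ has bounded radial derivatives. By \eqref{eq:dN},
\[
q-\tilde q=a\,(P_{\mathsf W}I_\Gamma-1)\partial_r\Phi+r^{-1}\big(PI_r\nabla_TI_\Gamma\Phi-r\tau\big).
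\]
The first term is $a(P_{\mathsf W}-1)\partial_r\Phi+O(h^{k+1})$, which is negligible. For the second, \eqref{eq:S} gives
\[
I_r\nabla_TI_\Gamma\Phi-I_r(r\tau)=\int_0^rP_{\mathsf W}\nabla_T(I_\Gamma-1)\partial_r\Phi=O(rh^{k+1}).
\]
Moreover, $(I_r-1)(r\tau)$ is $O(rh^k)$ on the core and $O((rh)^{k+1})$ on the shells. So the second term is $O(h^k)$ on the core and equals $r^{-1}(P-1)(r\tau)+O(h^{k+1})$ on the shells. By \eqref{eq:Papprox} it is negligible. Thus $\tilde x-x$ is negligible.

\emph{The defect $g$.} Taylor's formula gives $g=Q(\tilde x-x)+(e^p-\tilde v,0)+O(h^{2k})$, so $g$ is negligible. Consequently $|(g,\omega)_i|\le Ch^{k+1}\|\omega\|_{L^1(Z_i)}$ for $\omega\in\cX_N$ and $i\ge2$. The $L^2$ norm of $P_\cX g$ is therefore $O(h^{k+1})$ on the union of the shells, and it is $O(h^k)$ on the core. This proves $\|\sh^{-1}P_\cX g\|\le Ch^k$.

\emph{The defect $\ell$.} Only the term $(e^q,\nabla w-\dd_Nw)$ remains, and it vanishes for $n=1$. Let $n\ge2$ and $\zeta=w-Pw$. On each shell, $\nabla w-\dd_Nw=\nabla\zeta-a\,\partial_r\zeta$, and on the core this difference is zero. Integrate the first term by the divergence theorem and the second by parts in $r$. The boundary terms cancel, because $a\,\dd\mu$ is $\nu$ times surface measure. We obtain
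\[
(e^q,\nabla w-\dd_Nw)=\sum_{i\ge2}(b,\zeta)_i=\sum_{i\ge2}\big((1-P)b,w\big)_i,\qquad
b=r^{1-n}\partial_r(r^{n-1}a\cdot e^q)-\dvg e^q .
\]
Since $|\partial_r^k(b/r)|\le Cr^{-k-2}$, \eqref{eq:Papprox} gives $|(1-P)b|\le Ch^k/r$. As $\int_{r_1}^1r^{n-3}\dd r\le C|\log h|$, the sum is bounded by $C\eta\|w\|$.

\emph{Time derivatives.} The approximation operators are linear and independent of time. The arguments for $\tilde x-x$, $\tilde v-e^p$ and $\ell$ therefore apply to their time derivatives. Finally,
\[
\dot g=\partial_x^2\cH(\tilde x)\dot{\tilde x}-\partial_x^2\cH(x)\dot x+(\dot e^p-\dot{\tilde v},0)=O(h^k).
\]
This completes the proof. \qed

\end{document}
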